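\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,bm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Just Sorting Is Optimal:\\ Active Preference Learning Without a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to rank $n$ items from few adaptively chosen pairwise comparisons when nothing is assumed about the outcome probabilities.
Maystre and Grossglauser observed that repeated calls to Quicksort compete with far more elaborate strategies.
Can any strategy do substantially better?
We show that averaging the outputs of Quicksort estimates the round-robin scores at the optimal rate among all adaptive strategies, logarithmic factor included.
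This holds locally around every preference matrix whose noise spans between $1$ and $n^{1-\Omega(1)}$ ranks, and it requires no tuning.
For moderate noise and large budgets, no strategy can improve the worst-case risk by more than a factor $2+o(1)$.
We also give the first guarantee for the Bradley--Terry maximum-likelihood estimate computed from Quicksort's comparisons: after $m$ runs its mean error per item is $O(\log m/m)$, whatever the number of items and their parameters.
\end{abstract}

\section{Introduction}

A round robin is the standard way to rank players, products or language models.
It needs no statistical model, but it takes $\binom n2$ comparisons.
Sorting takes $O(n\log n)$ comparisons, but it appears to depend on transitivity, which real preferences violate.
\citet{mg} proposed to sort anyway, as many times as the budget allows.
In their experiments, including one on survey data, this matched Bayesian active learning at a tiny fraction of its computational cost.
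Their theory covers Bradley--Terry (BT) outcomes with parameters drawn from a Poisson process.
It does not say whether a cleverer strategy could do better with the same budget, or why the method works when the model is wrong.
It also does not cover the maximum-likelihood (ML) estimate used in the experiments.
We address these three questions.

First, we determine how accurately the expected result of a round robin can be estimated from $c$ adaptive comparisons, for arbitrary outcome probabilities.
The answer depends on a single parameter $\lambda$, which measures how many ranks the noise spans.
The optimal total squared error is of order
\[
\lambda^2 n\cdot\frac{n\log(2n/\lambda)}{c}.
\]
For $\lambda\le n^{1-\Omega(1)}$, it is attained by running Quicksort repeatedly and averaging the ranks.
By comparison, the usual model-free method, which counts wins against random opponents, has error of order $n^4/c$ even for $\lambda=1$.
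Repeated sorting looks wasteful, since every run asks again many comparisons whose outcomes seem certain.
Our lower bound shows that, without a model, no strategy can avoid this expense.

Second, we analyze the original procedure, sorting followed by ML, under the BT model.
We show that after $m$ runs the fitted model predicts all pairs of typical items almost as well as if each pair had been compared $m$ times.
The bound involves neither $n$ nor the range or spacing of the parameters, so it is informative for a number of runs that does not grow with $n$.

\subsection{Preliminaries and Notation}

The items are $[n]=\{1,\dots,n\}$.
In each comparison, independently of the past, $i$ beats $j$ with probability $p_{ij}=1-p_{ji}$.
The \emph{preference matrix} $P=(p_{ij})$ is arbitrary, and we call it a \emph{tournament} if its entries are $0$ or $1$.
A ranking $\pi$ maps items to ranks, with rank $1$ the worst, and we view it as a vector in $\mathbf R^n$.
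Norms are Euclidean unless indicated, and logarithms are natural.
The letters $C,c_0,c_1,\dots$ denote positive absolute constants, and $C$ may change from line to line.

The \emph{score} of item $i$ is $s_i=1+\sum_{j\ne i}p_{ij}$.
Ordering by score gives the Borda ranking, which is the true order under the BT and Thurstone models.
It is also the order obtained by fitting a BT model to all entries of $P$ with equal weights, whether or not that model is correct.
We measure an estimate $\hat s$ by $\norm{\hat s-s}^2$.
We measure a ranking by its \emph{score displacement}
\[
D(\pi)=\sum_i\big(s_i-s_{(\pi(i))}\big)^2,
\]
where $s_{(k)}$ is the $k$-th smallest score.
The \emph{inconsistency} of $P$ is
\[
\Gamma(P)=\sum_i i^2-\sum_i s_i^2 .
\]
For a tournament, this is twice the number of cyclic triangles \citep{kendall}.
The \emph{noise width} is $\sqrt{\Gamma/n}$.
It ranges from $0$ for a linear order to about $n/\sqrt{12}$ for fair coins.
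We also use the total length of the upsets relative to a ranking,
\[
W(\pi)=\sum_{\pi(i)<\pi(j)}\big(\pi(j)-\pi(i)\big)\,p_{ij}.
\]
A \emph{strategy with budget $c$} is any adaptive, randomized procedure that makes at most $c$ comparisons in expectation under every $P$.

\paragraph{Outline of the paper.}
Section~\ref{sec:rel} discusses earlier work.
Section~\ref{sec:theory} states the results and the ideas behind them, and Section~\ref{sec:concl} concludes.
Appendix~\ref{app} contains the remaining proofs.

\section{Related Work}\label{sec:rel}

\paragraph{Model-free ranking.}
\citet{shah} and \citet{heckel} rank items by their wins against random opponents, in the passive and active settings respectively.
They prove optimality, up to constant or logarithmic factors, for instances whose probabilities are bounded away from $0$ and $1$.
Such instances have noise width $\Theta(n)$.
Our results cover smaller widths too, where sorting helps.
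\citet{ailon12} and \citet{abe} minimize a different objective, the number of upsets, within a factor $1+\varepsilon$ using $n\,\mathrm{poly}(\log n,1/\varepsilon)$ comparisons.
They sample pairs at a rate inversely proportional to their distance in a current ranking, and the same rate plays a central role here.

\paragraph{Bradley--Terry estimation.}
Analyses of ML typically treat comparison graphs chosen independently of the outcomes, and their bounds depend on the range of the parameters or on the connectivity of the graph \citep[e.g.,][]{hajek,chen,yang}.
Purpose-built adaptive algorithms learn all outcome probabilities with no restriction on the range \citep{falahatgar,chierichetti}.
The latter work reaches uniform accuracy $\varepsilon$ with $O(n\log n/\varepsilon^2)$ comparisons.
Our Theorem~\ref{thm:ml} does not improve on that count; its contribution is to cover unmodified ML on the data of unmodified Quicksort.
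Its proof uses the description-length method of \citet{barron}.

\paragraph{Quicksort.}
\citet{acn} analyze Quicksort on tournaments by charging errors to cyclic triangles.
\citet{ailon08} shows that its output preserves BT pairwise marginals, a property used by \citet{szorenyi} and \citet{mg}.
We start instead from the fact that it preserves scores on every tournament.
This fact is known: it is equivalent to the identity for bipartite losses of \citet{am}, and it appears in the work of \citet{dale} on tournament rules.
To our knowledge, its consequences for estimation, and the matching lower bounds, are new.

\section{Theoretical Results}\label{sec:theory}

Given a working set, Quicksort picks a uniformly random pivot and compares it with every other member.
It ranks the losers below the pivot and the winners above it, and recurses on both groups.
The \emph{ancestors} of an item are the pivots with which it is compared before it becomes a pivot itself or is left alone.
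A run compares each pair at most once, so we may draw a tournament from $P$ before the run begins.
Throughout, $\sigma$ denotes the output of one run.

\begin{lemma}[\citealp{am,dale}]\label{lem:mean}
For every $P$, we have $\E\sigma=s$.
\end{lemma}

\begin{proof}
It suffices to treat tournaments, and we use induction on $n$.
Given the first pivot $k$, the expected output is the score vector of a modified tournament, in which every item that beat $k$ beats every item that lost to $k$.
The modification reverses exactly the edges that form a cyclic triangle with $k$.
A cyclic triangle through $i$ raises the score of $i$ by one when one of its other vertices is the pivot, and lowers it by one when the other is.
The changes cancel on average.
\end{proof}

The next lemma is a variant of the cost bounds of \citet{am} and \citet{mg}.

\begin{lemma}\label{lem:cost}
For every $P$, a run makes at most $2n\log n$ comparisons in expectation.
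Moreover, let $a\in A\subseteq[n]$, and let $Y_j$ be the number of items of $A$ in the working set of $a$ just after it meets its $j$-th ancestor in $A$ (zero if there is no such ancestor).
Then $\E Y_j\le(3/4)^j|A|$.
\end{lemma}

\citet{mg} bound the expected displacement $\Delta(\sigma)=\sum_i|\sigma(i)-i|$ by $2W(\id)$.
That quantity turns out to be exactly the expected \emph{squared} displacement.

\begin{lemma}\label{lem:identity}
For every $P$ and every ranking $\pi$,
\[
\E\norm{\sigma-s}^2=\Gamma,\qquad
\E\norm{\sigma-\pi}^2=\Gamma+\norm{\pi-s}^2=2W(\pi).
\]
If $\pi$ is a Borda ranking, then $\Gamma/2\le W(\pi)\le\Gamma$.
\end{lemma}

\begin{proof}
All rankings have the same norm, so Lemma~\ref{lem:mean} gives the first two equalities.
For the third, relabel the items so that $\pi=\id$.
Then $i-s_i=\sum_{j<i}p_{ji}-\sum_{j>i}p_{ij}$, and hence
$2W(\id)=2\sum_i i(i-s_i)=\Gamma+\norm{\id-s}^2$.
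A Borda ranking is a closest ranking to $s$, so it satisfies $\norm{\pi-s}^2\le\E\norm{\sigma-s}^2=\Gamma$.
\end{proof}

\subsection{Error of the Averaged Ranks}

\begin{algorithm}[t]
\caption{Averagesort}\label{alg}
\begin{algorithmic}[1]
\Require number of runs $m$
\State $\sigma_1,\dots,\sigma_m\gets$ outputs of $m$ independent runs of Quicksort
\State $\hat s\gets(\sigma_1+\dots+\sigma_m)/m$
\State \Return $\hat s$ and a ranking $\hat\pi$ that orders the items by $\hat s$
\end{algorithmic}
\end{algorithm}

These lemmas suggest Algorithm~\ref{alg}.
Let $t_i$ be the expected number of cyclic triangles through $i$ in a round robin.

\begin{theorem}\label{thm:upper}
For every $P$ and $m$, Averagesort satisfies
\[
\E\norm{\hat s-s}^2=\frac{\Gamma}{m},\qquad
\E D(\hat\pi)\le\frac{4\Gamma}{m},\qquad
\E(\hat s_i-s_i)^2\le\frac{Ct_i+\sum_{j\ne i}p_{ij}p_{ji}}{m}.
\]
\end{theorem}

With a budget $c\ge2n\log n$, the squared error is therefore at most $4\Gamma n\log n/c$.
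The third bound says that an item is unaffected by inconsistencies in which it takes no part.
Since $\E\norm{\sigma_1-\sigma_2}^2=2\Gamma$, the runs also give an unbiased estimate of their own error.

In the Poisson BT model, \citet{mg} obtain displacement $o(\lambda n)$ from $O(\lambda^2\log^5n)$ runs.
With averaging, any diverging number of runs suffices, and the logistic form of the noise is not needed.

\begin{corollary}\label{cor}
Let $\theta_1<\dots<\theta_n$ have i.i.d.\ exponential spacings of rate $\lambda\ge1$, and let $p_{ij}=F(\theta_i-\theta_j)$.
Suppose that $F$ is nondecreasing, $F(x)+F(-x)=1$, the slope of $F$ on $[-1,1]$ is bounded away from zero, and $\int_0^\infty xF(-x)\,dx<\infty$.
Then $\E\Gamma=O_F(\lambda^2n)$ and $\E\Delta(\hat\pi)=O_F(\lambda n\,m^{-1/4})$.
\end{corollary}

\subsection{Optimality Among Adaptive Strategies}

No lower bound can hold at a single matrix, since a strategy could simply guess it.
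We therefore ask for accuracy on a neighborhood.
Label the items so that $s_1\le\dots\le s_n$, and let
\[
d(P,P')=\sum_{i<j}(j-i)\,|p_{ij}-p'_{ij}|,\qquad
\mathcal N(P)=\{P':d(P,P')\le\Gamma(P)\}.
\]
The neighborhood allows about as much extra noise as $P$ already has.
Indeed, Lemma~\ref{lem:identity} gives $\Gamma(P')\le2[W_P(\id)+d(P,P')]\le4\Gamma(P)$ on $\mathcal N(P)$.
For a set $\mathcal P$ of matrices, define
\[
R(\mathcal P,c)=\inf\ \sup_{P'\in\mathcal P}\E_{P'}\norm{\hat s-s(P')}^2 ,
\]
where the infimum is over strategies with budget $c$, which may depend on $\mathcal P$.
Our main result determines this risk.

\begin{theorem}\label{thm:main}
Let $n$ be larger than an absolute constant, and let $P$ be any preference matrix with noise width $\lambda\ge1$.
For every budget $c\ge Cn\log(2n/\lambda)$,
\[
R(\mathcal N(P),c)=\Theta\!\left(\Gamma(P)\,\frac{n\log(2n/\lambda)}{c}\right),
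\]
with absolute implied constants.
If $\lambda\le n^{1-\alpha}$ and also $c\ge2n\log n$, Averagesort attains this risk within a factor $O(1/\alpha)$.
For every $\lambda$, it is attained within a constant factor by a variant that stops the recursion at working sets of size $\lambda$.
\end{theorem}

\begin{proof}[Proof (sketch)]
For each item $i$ and each dyadic distance $r$, we corrupt the comparisons between $i$ and the items about $r$ ranks above it at an unknown rate $\beta$.
This moves $s_i$ by about $\beta r$, and it moves $P$ by about $\beta r^2$.
Under a Beta prior with mean $b$, about $M$ comparisons leave a variance of order $br^2/M$ in $s_i$, whatever their outcomes.
The error per unit of corruption is thus $1/M$ at every distance.
Spreading the corruption evenly over $\Theta(\log(2n/\lambda))$ distances forces the strategy to spread its budget in the same way.
\end{proof}

The lower bound applies even to a strategy that is told $P$, whereas Averagesort is told nothing.
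In particular, it applies around BT models.
It does not constrain strategies that rely on the BT model being exact.

We next show that ranking is as hard as estimating scores, and we identify the constant for large budgets.
For $1\le\lambda\le n$, let $\mathcal P_\lambda$ be the set of matrices with $\min_\pi W(\pi)\le\lambda^2n$.

\begin{theorem}\label{thm:class}
Let $x=n/\lambda$ be larger than an absolute constant.
\begin{enumerate}
\item[(a)] If $Cn\log x\le c\le nx^{1/5}$, the minimax value of $\E D(\hat\pi)$ over $\mathcal P_\lambda$ is $\Theta(\lambda^2n^2\log x/c)$.
\item[(b)] We have $\liminf_{c\to\infty}c\,R(\mathcal P_\lambda,c)\ge(2-o(1))\,\lambda^2n^2\log x$, where $o(1)\to0$ as $x\to\infty$.
For Averagesort, the corresponding $\limsup$ is at most $4\lambda^2n^2\log n$.
\end{enumerate}
\end{theorem}

For $\lambda=n^{o(1)}$, the two bounds in (b) differ by a factor $2+o(1)$.
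The proof shows why sorting is the right design.
In the hard instance, items $k$ ranks apart produce an upset with probability proportional to $k^{-2}$.
The optimal allocation of \citet{neyman} then samples them at a rate proportional to $1/k$.
On a linear order, Quicksort compares them with probability $2/(k+1)$, and it does so without knowing the order.

\subsection{Maximum Likelihood in the Bradley--Terry Model}

Now suppose that $p_{ab}=1/(1+e^{\theta_b-\theta_a})$.
The likelihood may have no maximizer with finite parameters.
We therefore maximize it over the closure $\mathcal B$ of the set of BT matrices, which is compact.
For $Q=(q_{ab})\in\mathcal B$, we measure the error on a pair by the squared Hellinger distance
\[
h_{ab}(Q)=(\sqrt{p_{ab}}-\sqrt{q_{ab}})^2+(\sqrt{p_{ba}}-\sqrt{q_{ba}})^2\ \ge\ (p_{ab}-q_{ab})^2 .
\]

\begin{theorem}\label{thm:ml}
Let $\bm\theta\in\mathbf R^n$ be arbitrary, and let $\hat P\in\mathcal B$ maximize the likelihood of the comparisons made in $m\ge2$ runs of Quicksort.
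There are random variables $\varepsilon_1,\dots,\varepsilon_n\ge0$ such that
\[
h_{ab}(\hat P)\le\varepsilon_a+\varepsilon_b\quad\text{for all }a\ne b,
\qquad
\E\Big[\frac1n\sum_a\varepsilon_a\Big]\le\frac{C\log m}{m}.
\]
\end{theorem}

To read this as a ranking guarantee, fix $t\in(0,1]$ and discard the items with $\varepsilon_a\ge t^2/50$.
Their expected fraction is $O(\log m/(mt^2))$.
Among the remaining items, $\hat P$ correctly orders every pair with $|\theta_a-\theta_b|\ge t$, because such a pair has $|p_{ab}-1/2|\ge t/5$.

\begin{proof}[Proof (sketch)]
The error on a pair is controlled by the errors on its comparisons with common ancestors.
It therefore suffices to bound the total error on the observed comparisons by $O(n\log m)$.
The usual counting argument gives $n\log(mn)$, and for one run the term $n\log n$ is real: ML fits the outcomes perfectly even when they are fair coins.
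To remove this term, we cut the line into blocks that hardly interact.
In a large block of $N$ items, nearly every item meets $\Omega(m\log N)$ informative pivots from one small set.
Given half of the runs, a parameter vector that fits them well can then be described with $O(\log m)$ bits per item, which is too few to overfit the other half.
\end{proof}

\section{Conclusion}\label{sec:concl}

Repeated sorting does not need a model to be justified.
Its averaged output is unbiased for the round-robin scores, and over a wide range of noise levels no adaptive strategy has a local risk smaller by more than a constant factor.
When the BT model does hold, ML on the same data is accurate for arbitrary parameters.
We do not know whether the factor $\log m$ in Theorem~\ref{thm:ml} is necessary, what the optimal constant is at small budgets, or whether Mergesort has similar guarantees.

\appendix
\section{Proofs}\label{app}

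\subsection{Lemma~\ref{lem:cost}}

Fix the tournament.
Suppose that the members of a set of size $y$ have $w_1,\dots,w_y$ wins within that set.
Lemma~\ref{lem:mean} and Jensen's inequality give, for every convex $\phi$,
\begin{equation}\label{eq:landau}
\sum_k\phi(w_k)\le\sum_{k=0}^{y-1}\phi(k),
\end{equation}
which is a form of the condition of \citet{landau}.
Apply it to wins and to losses with $\phi(w)=2w\log w$.
By induction, the expected cost is at most $n-1+\frac4n\sum_{k=1}^{n-1}k\log k\le2n\log n$.

For the second claim, let $V$ be the working set of $a$, and let $y=|V\cap A|$.
Pivots outside $A$ can only decrease $y$.
Given that the pivot is in $A$, it is uniform on $V\cap A$.
By \eqref{eq:landau} with $\phi(w)=\max(w,y-1-w)$, the next value of $y$ then has mean at most $3y/4$. \qed

\subsection{Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
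The first claim follows from Lemmas~\ref{lem:mean} and~\ref{lem:identity} and the independence of the runs.
Write $z^\uparrow$ for the increasing rearrangement of a vector $z$.
Rearranging two vectors does not increase their $\ell_1$ or $\ell_2$ distance.
Whenever $\hat\pi$ orders the items by $\hat s$, we thus have
\begin{equation}\label{eq:sort}
\sqrt{D(\hat\pi)}\le\norm{s-\hat s}+\norm{\hat s^\uparrow-s^\uparrow}\le2\norm{\hat s-s},
\end{equation}
which gives the second claim.

For the third, the score of $i$ in the random tournament has variance $\sum_jp_{ij}p_{ji}$.
Now fix the tournament, and let $t_{ik}$ count its cyclic triangles through $i$ and $k$.
Reveal the pivots of the successive working sets $V\ni i$.
By the proof of Lemma~\ref{lem:mean}, a pivot $k\ne i$ changes the conditional mean of $\sigma(i)$ by at most $\min(t_{ik},|V|)$, and the pivot $i$ does not change it.
Hence
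\[
\Var\,\sigma(i)\le\sum_{k\ne i}\E\sum_{V\ni i}\frac{\min(t_{ik},|V|)^2}{|V|}.
\]
Apply Lemma~\ref{lem:cost} to the first working set whose size lies in a given range $[2^j,2^{j+1})$.
It shows that the range is visited $O(1)$ times in expectation.
Summing over ranges bounds the right-hand side by $C\sum_kt_{ik}$, whose mean is $2Ct_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $f_k$ be the density of a sum of $k$ spacings.
Then $\sum_kkf_k(x)=\lambda(1+\lambda x)$, so
\[
\E\Gamma\le2\E W(\id)\le2n\int_0^\infty\lambda(1+\lambda x)F(-x)\,dx=O_F(\lambda^2n).
\]
The scores $s_i=\frac12+\sum_{k=1}^nF(\theta_i-\theta_k)$ are increasing in $i$.
Let $t=m^{-1/4}$ and $j=\hat\pi(i)$.
If $|\theta_i-\theta_j|\ge t$, every $k$ between $i$ and $j$ contributes $\Omega_F(t)$ to $|s_i-s_j|$, so $|i-j|=O_F(|s_i-s_j|/t)$.
Otherwise, $|i-j|$ is at most the number of other parameters within $t$ of $\theta_i$, which has mean at most $2\lambda t$.
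Thus $\E\Delta(\hat\pi)\le2\lambda tn+O_F(\sqrt{n\,\E D(\hat\pi)}/t)$, and Theorem~\ref{thm:upper} concludes the proof.
\end{proof}

\subsection{Theorems~\ref{thm:main} and~\ref{thm:class}}

\paragraph{Upper bounds.}
The claims about Averagesort follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:cost}, since $\Gamma\le4\Gamma(P)$ on $\mathcal N(P)$ and $\Gamma\le2\lambda^2n$ on $\mathcal P_\lambda$.

In the truncated variant, the recursion stops at each working set $V$ with $|V|\le\lambda$.
Each $i\in V$ is then compared with one uniformly random other member of $V$, if there is one.
Its estimate is the highest rank allotted to $V$ if it wins, and the lowest otherwise.
Earlier pivots keep their ranks.
By Lemma~\ref{lem:mean}, given the partition, the estimate has the same mean as $\sigma(i)$, and its variance is at most $\lambda^2/4$.
One run is therefore unbiased, with squared error at most $\Gamma+\lambda^2n/4$.
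By Lemma~\ref{lem:cost}, its expected cost is at most
\[
n+n\sum_{j\ge0}\min\{1,(3/4)^jn/\lambda\}\le Cn\log(2n/\lambda).
\]
Averaging independent runs, and using \eqref{eq:sort} for rankings, gives the remaining upper bounds.

\paragraph{A prior on perturbations.}
Fix any $P$ and $1\le\lambda\le n$, and set
\[
\rho=\lambda^2n,\qquad\kappa=10^{-3},\qquad\rho_0=\kappa^2\rho/8,\qquad r_+=\kappa\min(n,\sqrt\rho).
\]
Let $\mathcal R$ be a set of $L\ge1$ powers of two in $[\max(1,\kappa\lambda/2),\,r_+]$.
For $i\le n/2$ and $r\in\mathcal R$, the \emph{cell} $(i,r)$ consists of the $r$ pairs $\{i,j\}$ with $r\le j-i<2r$.
The cells are disjoint, and their number $K$ lies between $nL/3$ and $nL/2$.
Assume that $M:=c/K\ge1$.
For each cell, draw independently
\[
\beta_{ir}\sim\mathrm{Beta}\big(Mb_r,\,M(1-b_r)\big),\qquad b_r=\frac{\rho_0}{nLr^2}\le\frac12 .
\]
Define $P'$ by overwriting each outcome in the cell with probability $\beta_{ir}$.
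The overwritten outcome is a win for $i$ if the sum of $p_{ij}$ over the cell is at most $r/2$, and a loss otherwise.
Then $s'=s(P')$ is an affine function of the $\beta$'s, and the coefficient of $\beta_{ir}$ in $s'_i$ has magnitude at least $r/2$.
Moreover,
\[
d(P,P')\le Z:=\sum_{i,r}2r^2\beta_{ir}.
\]

\begin{lemma}\label{lem:bayes}
Under this prior, every strategy with budget $c$ satisfies
\[
\E\big[\norm{\hat s-s'}^2\,\mathbf 1\{Z\le\rho\}\big]\ge\frac{\rho_0}{1000M}.
\]
\end{lemma}

\begin{proof}
We first show that $\norm{s'-s}^2\le8d(P,P')$.
Let $y_i=\sum_j|p_{ij}-p'_{ij}|$.
The items within $k$ positions of $i$ contribute at most $2k$ to $y_i$.
Hence $\sum_j|i-j|\,|p_{ij}-p'_{ij}|\ge\sum_{k\ge0}(y_i-2k)_+\ge y_i^2/4$, and we sum over $i$.
We may therefore project $\hat s$ onto the ball of radius $\sqrt{8\rho}$ around $s$, since this does not increase the loss on $\{Z\le\rho\}$.

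Condition on the strategy's randomness, on all the outcomes, and on which outcomes were overwritten.
The $\beta_{ir}$ remain independent Beta variables.
If the cell $(i,r)$ was sampled $N_{ir}$ times, its two posterior parameters are at least $Mb_r$ and $M/2$, and they sum to $M+N_{ir}$.
Its posterior variance is thus at least $M^2b_r/[2(M+N_{ir}+1)^3]$.
The product $r^2b_r$ is the same for all cells, and $\sum\E N_{ir}\le KM$.
By Jensen's inequality,
\[
\E\norm{\hat s-s'}^2\ge\sum_{i,r}\E\,\frac{r^2b_rM^2}{8(M+N_{ir}+1)^3}
\ge\frac{K\rho_0}{8nL}\cdot\frac{M^2}{(3M)^3}\ge\frac{\rho_0}{648M}.
\]

It remains to remove the event $\{Z>\rho\}$.
We have $\E Z\le\rho_0\le\rho/2$ and
\[
\Var Z\le\sum_{i,r}4r^4b_r/M\le2\rho_0r_+^2/M\le2\kappa^2\rho\rho_0/M .
\]
On that event, the loss is at most $16\rho+16Z\le32Z\le128(Z-\E Z)^2/\rho$.
The event therefore contributes at most $256\kappa^2\rho_0/M$, and $1/648-256\kappa^2>1/1000$.
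\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:main}]
Here $\rho=\Gamma(P)$, so $Z\le\rho$ implies $P'\in\mathcal N(P)$.
Let $\mathcal R$ contain all the admissible powers of two.
For large $n$, the ratio of the endpoints of their interval lies between $2(n/\lambda)^{1/4}$ and $2n/\lambda$.
Thus $L=\Theta(\log(2n/\lambda))$, and the assumption on $c$ gives $M\ge1$.
Lemma~\ref{lem:bayes} bounds the risk from below by $\Omega(\rho nL/c)$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:class}(a)]
Let $P$ be the noiseless linear order, so that $s=\id$ and $Z\le\rho$ implies $P'\in\mathcal P_\lambda$.
Let $\mathcal R$ contain the powers of two between $r_-=r_+x^{-1/40}$ and $r_+$.
They are admissible for large $x$ because $r_+\ge\kappa\lambda\sqrt x$.
We have $L=\Theta(\log x)$ and $1\le M\le3x^{1/5}$.
Use the output ranking $\hat\pi$ as an estimate of $s'$.
Then
\[
\norm{\hat\pi-s'}^2\le2D(\hat\pi)+2\norm{(s')^\uparrow-\id}^2 ,
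\]
so by Lemma~\ref{lem:bayes} it suffices to show that the last term has mean $o(\rho/M)$ as $x\to\infty$.

Let $y=\norm{s'-\id}_1$.
At most $\sqrt y$ items have $|s'_i-i|>\sqrt y$, and all scores lie in $[1,n]$.
It follows that $|s'_{(k)}-k|\le2\sqrt y$ for all $k$, and hence that $\norm{(s')^\uparrow-\id}^2\le2y^{3/2}$.
Next, $y\le2U$ for $U=\sum_{i,r}r\beta_{ir}$, and we have $\E U\le\rho/r_-$ and $\Var U\le\rho/M$.
Therefore
\[
\E y^{3/2}\le C(\rho/r_-)^{3/2}+C(\rho/M)^{3/4}.
\]
Since $r_+\ge\kappa\rho^{1/3}x^{1/6}$, the first term is $O(\rho x^{-17/80})=o(\rho/M)$.
The second is also $o(\rho/M)$, because $\rho/M\ge x^{4/5}/3$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:class}(b)]
Let $e$ range over the pairs $i<j$ whose length $|e|=j-i$ is at least $\lambda$.
All other pairs follow the order $\id$ without noise.
Put
\[
H=\sum_e\frac1{|e|}=(1+o(1))\,n\log x,\qquad
b_e=\Big(1-\frac1{\log x}\Big)\frac{\lambda^2n}{H|e|^2}=o(1).
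\]
Draw the upset probabilities $\beta_e\sim\mathrm{Beta}(Mb_e,M(1-b_e))$ independently, now with $M=\sqrt c$.
For fixed $n$ and $\lambda$, the matrix falls outside $\mathcal P_\lambda$ with probability $e^{-\Omega(M)}=o(1/c)$.
Clipping the estimates to $[1,n]$ bounds the loss, so this event contributes $o(1/c)$ to the Bayes risk.

Let $N_e$ be the number of comparisons of $e$, and let $\mu_e$ be the posterior mean of $\beta_e$.
Each pair enters two scores, and the posterior is a product.
By the Cauchy--Schwarz inequality, the Bayes risk is at least
\[
2\sum_e\E\,\frac{\mu_e(1-\mu_e)}{M+N_e+1}
\ge\frac{2\big(\sum_e\E\sqrt{\mu_e(1-\mu_e)}\big)^2}{c+n^2(M+1)} .
\]
By concavity, $\E\sqrt{\mu_e(1-\mu_e)}\ge\E\sqrt{\beta_e(1-\beta_e)}$, which tends to $\sqrt{b_e(1-b_e)}$ as $c\to\infty$.
Finally, $\big(\sum_e\sqrt{b_e(1-b_e)}\big)^2=(1-o(1))\lambda^2nH$.
\end{proof}

\subsection{Theorem~\ref{thm:ml}}

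Since $h_{ab}\le2$, we may assume that $m$ exceeds any given constant.
Label the items so that $\theta_1\le\dots\le\theta_n$.
An \emph{upset} is a win by the item with the lower label.
It has probability $u_{ab}=\min(p_{ab},p_{ba})\le e^{-|\theta_a-\theta_b|}$.
The index $e$ now ranges over the observed comparisons, with multiplicity.
The main step is the following bound.

\begin{lemma}\label{lem:fit}
For $m$ larger than an absolute constant, $\E\sum_eh_e(\hat P)\le Cn\log m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ml} from Lemma~\ref{lem:fit}]
Write $h=h(\hat P)$, and consider one run.
Let $k_1,k_2,\dots$ be the ancestors of $a$ in order, and let $G_a=\sum_th_{ak_t}$.
Call $a$ \emph{unlucky} if, for some $t$ with $\sum_{l\le t}u_{ak_l}\le1/8$, its comparison with $k_t$ is an upset.
The expected number of such upsets is at most $1/8$, so $a$ is unlucky with probability at most $1/8$.
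We claim that if neither $a$ nor $b$ is unlucky, then
\begin{equation}\label{eq:pair}
h_{ab}\le16(G_a+G_b).
\end{equation}

This is clear if $a$ and $b$ are compared, so suppose that a pivot separates them.
For a common ancestor $k$, let $\chi_k=p_{ak}p_{kb}+p_{bk}p_{ka}\ge\max(u_{ak},u_{bk})$.
If one of the two comparisons with the separating pivot is an upset, then $\sum_k\chi_k>1/8$, because neither item is unlucky.
If not, that pivot alone has $\chi_k\ge1/4$.
In both cases $\sum_k\chi_k\ge1/8$.

Every $Q\in\mathcal B$ satisfies $q_{ak}q_{kb}q_{ba}=q_{bk}q_{ka}q_{ab}$, the identity behind the result of \citet{ailon08}.
So the two ways in which $k$ can separate $a$ and $b$ have probabilities $\chi_k(p_{ab},p_{ba})$ under $P$, and $\hat\chi_k(\hat p_{ab},\hat p_{ba})$ under $\hat P$ for some $\hat\chi_k\ge0$.
Squared Hellinger distance is subadditive on products.
Keeping only these two outcomes, and then minimizing over $\hat\chi_k$, we get
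\[
h_{ak}+h_{bk}\ge\chi_k+\hat\chi_k-2\sqrt{\chi_k\hat\chi_k}\,(1-h_{ab}/2)
\ge\chi_k\big[1-(1-h_{ab}/2)^2\big]\ge\chi_kh_{ab}/2 .
\]
Summing over $k$ proves \eqref{eq:pair}.

Let $\varepsilon_a$ be $32/m$ times the sum of $G_a$ over the runs, plus $2$ if $a$ is unlucky in more than $m/4$ runs.
If neither $a$ nor $b$ receives the extra term, \eqref{eq:pair} holds in at least $m/2$ runs.
Thus $h_{ab}\le\varepsilon_a+\varepsilon_b$ in all cases.
By Hoeffding's inequality, $\E\sum_a\varepsilon_a\le\frac{32}m\E\sum_eh_e+2ne^{-m/32}$.
\end{proof}

\paragraph{Blocks.}
For $w\in\mathbf Z$, \emph{window} $w$ consists of the $n_w$ items with $\lfloor\theta_a\rfloor=w$.
Let $\nu_w=\sum_{w'}n_{w'}e^{-|w-w'|/2}$, so that $n_w\le\nu_w$ and $\sum_w\nu_w\le Cn$.
Scan the nonempty windows from left to right, adding each to the current \emph{block}.
Close the block after window $w$ if it has at least $m\nu_w^2$ items.
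The sum of $\sqrt{u_{ab}}$ over the pairs that straddle this cut is at most $C\nu_w^2$.
Therefore
\begin{equation}\label{eq:cross}
\sum_{a,b\text{ in different blocks}}\sqrt{u_{ab}}\le Cn/m .
\end{equation}
A block $A$ of size $N$ is \emph{large} if $N>m^{200}$.

We generate the pivots of each run from an independent, uniformly random priority order, with the first member of a working set as its pivot.
Split the runs into two halves, each with at least $m/3$ runs.
Fix a half $\mathcal H$ and a large block $A$.
Let $S_r$ be the first $\lceil N^{0.95}\rceil$ items of $A$ in the priority order of run $r$, and let $S=\bigcup_{r\in\mathcal H}S_r$.
The \emph{guides} of $a\in A\setminus S$ are its comparisons in $\mathcal H$ with ancestors $k\in S$, and such a guide has weight $u_{ak}$.
Call $a$ \emph{anchored} if $a\notin S$ and its guides have total weight at least $c_0m\log N$.
Let $B_A$ be the number of items of $A$ that are not anchored.

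\begin{lemma}\label{lem:anchor}
For a small enough $c_0$, we have $\sum_{A\text{ large}}\log|A|\cdot\E B_A\le Cn$.
\end{lemma}

\begin{proof}
In each block we may ignore $O(N/\log N)$ items, and in particular those of $S$.

\emph{Small windows.}
Suppose that $\nu_w<N^{0.2}$ and that $w$ does not close the block.
Then the block has fewer than $m\nu_w^2<N^{0.41}$ items up to and including $w$.
The windows with $\nu_w<N^{0.2}$ thus hold at most $2N^{0.41}$ items.
Windows with $\nu_w\ge N^{0.2}$ and $n_w<N^{0.1}$ satisfy $n_w\log N\le C\nu_w$, so they contribute $O(n)$ over all blocks.
It remains to consider an item $a$ whose window has at least $N^{0.1}$ items.

\emph{Informative ancestors.}
Fix a run $r$, and call the other members of this window that lie in $S_r$ the \emph{companions} of $a$.
By Chebyshev's inequality, there are at least $N^{0.04}$ of them, except with probability $O(N^{-0.05})$.
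Condition on a priority order for which this holds and $a\notin S_r$.
Follow $a$ until the number $t$ of companions in its working set reaches zero.
Until then, $a$ is not a pivot, and each of its ancestors in $A$ belongs to $S_r$.

Consider a step with pivot $k$.
Write $u=u_{ak}$, and let $t'$ be the new number of companions.
Suppose first that $k$ is not a companion.
The odds of a companion against $k$ are within a factor $3$ of those of $a$.
Each companion therefore goes to the likelier side of $a$ with probability at least $1/(1+6u)$, and to the other side with probability at least $u/3$.
A $\mathrm{Binomial}(t,z)$ variable $X$ satisfies $\E[(1+t)/(1+X)]\le1/z$.
Conditioning on the side taken by $a$, we obtain
\[
\E\sqrt{\frac{1+t}{1+t'}}\le\sqrt{1+6u}+u\sqrt{3/u}\le\exp(C_1\sqrt u)
\]
for an absolute constant $C_1$.
If $k$ is a companion, we lose an extra factor of at most $\sqrt2$.
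In that case $u\ge1/4$, so the factor is absorbed by increasing $C_1$.
Thus $(1+t)^{-1/2}\exp(-C_1\sum_k\sqrt{u_{ak}})$ is a supermartingale, with initial value at most $N^{-0.02}$.
By Markov's inequality, when $t$ reaches zero we have
\[
\sum_k\sqrt{u_{ak}}\ge2c_1\log N,\qquad c_1=\frac1{200C_1},
\]
except with probability $N^{-0.01}$.

By Lemma~\ref{lem:cost}, $a$ has at most $8\log N$ ancestors in $A$, except with probability $O(1/N)$.
Suppose also that its ancestors outside $A$ contribute at most $c_1\log N$ to the sum above.
Then, by the Cauchy--Schwarz inequality, its guides in run $r$ have weight at least $c_1^2\log N/8$.
We take $c_0=c_1^2/24$.

Over all runs, the exceptional probabilities add up to $O(mN^{-0.01})=O(1/\log N)$.
The number of items of $A$ that violate the supposition in some run is at most
$m\sum_{a\in A,\,k\notin A}\sqrt{u_{ak}}/(c_1\log N)$.
By \eqref{eq:cross}, these items contribute $O(n)$ over all blocks.
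\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $p_e$ and $q_e$ be the probabilities of the observed outcome of $e$ under $P$ and $Q$, and let $\ell_e(Q)=\log(q_e/p_e)$.
Since $\sum_e\ell_e(\hat P)\ge0$, it suffices to prove that
\begin{equation}\label{eq:goal}
\E\sup_{Q\in\mathcal B}\sum_e\big[\ell_e(Q)+h_e(Q)/2\big]\le Cn\log m .
\end{equation}
By continuity, we may restrict to matrices $Q$ with finite parameters $\bm\theta'$.
We take the supremum separately over the comparisons between blocks and over those inside each block.
Note that $\ell_e$ and $h_e$, as functions of $\theta'_a-\theta'_b$, have first and second derivatives bounded by an absolute constant.

\emph{Step 1: comparisons between blocks.}
We have $h_e/2\le|p_e-q_e|\le(1-p_e)+(1-q_e)$, and hence $\ell_e+h_e/2\le2\log(1/p_e)$.
For a comparison of $a$ and $b$, the right-hand side has conditional mean at most $C\sqrt{u_{ab}}$.
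Each pair is compared at most $m$ times, so by \eqref{eq:cross} these comparisons contribute $O(n)$.

\emph{Step 2: discretization.}
Fix a block $A$ of size $N$.
From now on, sums run over the comparisons inside $A$, of which there are at most $mN^2$.
Sort the values $(\theta'_a)_{a\in A}$, and shrink every gap larger than $4\log(mN)$ to that length.
This lowers each term of \eqref{eq:goal} by at most $C(mN)^{-2}$.
Then translate the smallest value to zero, and round all values to multiples of $1/(mN)$.
The total loss is $O(N)$.
We may thus assume that $\bm\theta'\in\mathcal G^A$, for a fixed grid $\mathcal G$ with $\log|\mathcal G|\le C\log(mN)$.

\emph{Step 3: an exponential inequality.}
For fixed $Q$, the conditional mean of $\exp[(\ell_e+h_e)/2]$ is $(1-h_e/2)\exp(h_e/2)\le1$.
Take any set of runs, and a countable family of matrices with weights $\omega(Q)$ of sum at most one, chosen independently of those runs.
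Summing over the comparisons of those runs, we have, for all $Q$ in the family,
\begin{equation}\label{eq:exp}
\sum_e(\ell_e+h_e)(Q)\le2\log\frac1{\omega(Q)}+Y,\qquad\E Y\le0 .
\end{equation}
Indeed, take $Y=2\log\sum_Q\omega(Q)\exp[\sum_e(\ell_e+h_e)(Q)/2]$ and apply Jensen's inequality.
If $A$ is not large, uniform weights on $\mathcal G^A$ bound its contribution to \eqref{eq:goal} by $CN\log m$.

\emph{Step 4: large blocks.}
We use one half $\mathcal H$ to build weights for the other half $\mathcal H'$.
Let $\bm\theta'\in\mathcal G^A$ and $\delta_a=\theta'_a-\theta_a$.
For an anchored item $a$, let $\mu_a$ be the smallest weighted median of $\delta_k$ over its guides, and let $x_a=\delta_a-\mu_a$.
Given $\mathcal H$, the value $\mu_a$ depends only on $(\theta'_k)_{k\in S}$.

Shifting the log-odds of a pair by $z$ gives $h_{ak}\ge c_2u_{ak}\min(1,z^2)$.
For $|z|\le1$ this follows by differentiation, and for $|z|>1$ by monotonicity.
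Guides that carry at least half of the weight satisfy $|\delta_a-\delta_k|\ge|x_a|$, and distinct items have distinct guides.
Therefore
\begin{equation}\label{eq:energy}
\log N\sum_{a\text{ anchored}}\min(1,x_a^2)\le\frac Cm\sum_{e\in\mathcal H}h_e(\bm\theta').
\end{equation}

We now encode an approximation $\bm\theta''$ of $\bm\theta'$.
Let $\eta=(m\log N)^{-1/2}$.
\begin{itemize}
\item If $a$ is not anchored, or if $|x_a|>1$, record $\theta''_a=\theta'_a$, with weight $1/(2|\mathcal G|)$.
\item Otherwise, round $x_a/\eta$ up or down to an integer $z_a$. Record $z_a$, with weight $\frac12(2+|z_a|)^{-3}$, and set $\theta''_a=\theta_a+\mu_a+\eta z_a$.
\end{itemize}
The items of $S$ are recorded exactly, so the record and $\mathcal H$ determine $\bm\theta''$.
The products $\omega$ of the weights have sum at most one over all records.
We have $\log|\mathcal G|\le C\log N$ and $\log(2+|z_a|)\le C\log m+x_a^2\log N$.
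By \eqref{eq:energy}, every choice of rounding satisfies
\[
\log\frac1{\omega(\bm\theta'')}\le CN\log m+CB_A\log N+\frac Cm\sum_{e\in\mathcal H}h_e(\bm\theta').
\]

Let $T_A$ be the number of comparisons inside $A$.
By Lemma~\ref{lem:cost}, $\E T_A\le CmN\log N$.
Round at random, preserving means.
Since second derivatives are bounded, this lowers $\sum_{e\in\mathcal H'}(\ell_e+h_e)$ by at most $C\eta^2T_A$ on average, and so some rounding loses no more than that.
We apply \eqref{eq:exp} to $\mathcal H'$, conditionally on the outcomes and priorities of $\mathcal H$.
Simultaneously for all $\bm\theta'\in\mathcal G^A$,
\[
\sum_{e\in\mathcal H'}(\ell_e+h_e)(\bm\theta')
\le\frac Cm\sum_{e\in\mathcal H}h_e(\bm\theta')+C\big(N\log m+B_A\log N+\eta^2T_A\big)+Y .
\]
Add the same inequality with the two halves exchanged, and take $m\ge2C$.
The terms involving $h_e$ on the right are then absorbed by half of those on the left.
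What remains bounds $\sum_e(\ell_e+h_e/2)$ uniformly in $\bm\theta'$.
By Lemma~\ref{lem:anchor} and $\eta^2\E T_A\le CN$, its expectation, summed over the large blocks, is $O(n\log m)$.
This proves \eqref{eq:goal}.
\end{proof}

\end{document}
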